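# GAUSSIANITY AND A POSITIVE GAP ARE BOTH NECESSARY FOR STATE RECOVERY UNDER PREDICTIVE OBJECTIVES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a Gaussian controlled world, a predictive objective selects the state up to rotation when every linear feature is more predictable than every quadratic one. We remove the Gaussian assumption from this criterion. Among all linear controlled worlds whose stationary law has a density and finite variance, rotations are exactly the optimal whitened encoders if and only if the law is Gaussian and the linear–quadratic gap is positive. Both directions are quantitative. Under a positive gap and finite fourth moments, the error of an optimal encoder is at least a dimension-free multiple of a squared Wasserstein distance from the Gaussian. If the curvature of the noise is within relative error $\delta$ of Gaussian, the error is $O(\delta^2)$ per coordinate, and this order is attained. We also resolve the nonpositive-gap regime for irreducible, strictly contractive Gaussian worlds. There, every optimal nonlinear encoder loses state information. Under a further spanning condition, the single-future objective selects the state at zero gap and has no local maximizer at negative gap.

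## 1 INTRODUCTION

A world model trained by latent prediction chooses its own targets. Whether it recovers the state therefore depends on which functions of the state are easiest to predict.

*Temporal Action Structure Controls Representation Identifiability under Predictive Objectives* (Anonymous, 2026), which we call TAS, studies this question for linear dynamics with Gaussian noise. Its main theorem concerns a gap $\Delta$ computed from the action matrices and the behavior law. When $\Delta>0$, the optimal encoders are the rotations of the state. When $\Delta<0$, a small invertible warp improves on every rotation.

The gap depends only on second moments, so it is defined whatever the noise. This raises the question we answer: *for which noise laws does prediction recover the state, and how large is the error for the others?*

The Gaussian proof does not decide this. It relies on a Hermite decomposition that separates linear from nonlinear features. Without Gaussianity, forward prediction still preserves linear functions, but backward regression need not, and the objective involves both. TAS gives an abstract operator perturbation bound and leaves its verification in non-Gaussian models open. Its theorem also makes no uniqueness claim at $\Delta=0$, and its conclusion for $\Delta<0$ is local.

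### 1.1 CONTRIBUTIONS AND ROADMAP

**An exact criterion over all noise laws (Section 3.3).** Theorem 1 contains the main theorem of TAS as its Gaussian case, with the same constants. It shows that Gaussianity is necessary, and it bounds the recovery error in non-Gaussian worlds from above and below.

**Sharpness (Section 3.4).** Both error bounds have the optimal power. The criterion becomes false if stationarity holds only on average over actions.

**The global optimum at nonpositive gap (Section 3.5).** The local improvements in TAS are invertible. We show that the nonlinear optimum is not, under conditions that its own length-five example satisfies.

## 2 RELATED WORK

**Identifiability of predictive representations.** Klindt et al. (2026) prove linear recovery in isotropic Gaussian worlds. They also give a qualitative converse for independent coordinates, using the alignment objective and Sturm–Liouville theory. Nicollier et al. (2026) treat reversible diffusions on manifolds, and Zhang et al. (2026) give a sufficient spectral condition for Gaussian control. Their error bounds concern imperfect encoders in exactly identifiable worlds. Dobrin & Chmiel (2026) measure numerically how recovery declines away from the Gaussian. We bound that decline, allowing dependent coordinates, irreversible dynamics and noncommuting actions.

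**Information loss.** Toso et al. (2026) construct linear systems in which an optimal predictive encoder discards unstable modes. The loss in Theorem 4 has a different cause: a positive definite quadratic feature forces the encoder to fold the state space.

**Characterizations of the Gaussian.** For scalar autoregressions, linear backward prediction forces Gaussian innovations (Rosenblatt, 1995; Cambanis & Fakhre-Zakeri, 1996). This covers the scalar, single-action case of Lemma 10. In our setting only an average of matrix-weighted backward regressions is linear, and the matrices may be singular or have norm one. Using Stein's method to make a rigidity statement stable follows Courtade & Fathi (2020). Commuting gradients with Markov operators is a standard device of Bakry–Émery theory (Bakry et al., 2014).

## 3 HOW NOISE AND BEHAVIOR SELECT A REPRESENTATION

### 3.1 A CONTROLLED WORLD WITH ARBITRARY NOISE

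Let the state $X\in\mathbb R^d$ have a law $\mu$ with a Lebesgue density, mean zero and covariance $I$. An action word $W$ is drawn from a finite set, independently of $X$, with probabilities $q_w>0$. Given $W=w$, the future is

$$Y=M_wX+\xi_w,\qquad \xi_w\perp X,\qquad Y\sim\mu. \tag{1}$$

Put $D_w=M_wM_w^\top$. The noise is then centered with covariance $\Sigma_w=I-D_w$, so $\rho:=\max_w\|M_w\|_{\rm op}\le1$. When $\mu$ is the standard Gaussian $\gamma_d$, the noise is Gaussian and (1) is the model of TAS.

With one word, (1) covers every stable first-order vector autoregression whose noise has a density and finite variance, after whitening. For examples with several words, suppose $\sum_wD_w\prec I$. Take centered i.i.d. vectors $Z_u$ with any density of covariance $I-\sum_wD_w$, indexed by all finite strings $u$ of words. Let $M_u$ be the corresponding matrix product. Then $X=\sum_uM_uZ_u$ equals $Z_\emptyset+\sum_wM_wX_w$ for independent copies $X_w$ of $X$, which gives (1) for every $w$.

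### 3.2 THE SCORES, THE GAP, AND TWO MEASURES OF NON-GAUSSIANITY

An *encoder* is a measurable $h:\mathbb R^d\to\mathbb R^d$ with $\mathbb Eh(X)=0$ and $\mathbb Eh(X)h(X)^\top=I$. It is *lossless* if $X$ is almost surely a measurable function of $h(X)$. A *rotation* is a map $x\mapsto Qx$ with $Q\in O(d)$. Closeness and local optimality refer to $L^2(\mu)$.

The replicated-future and single-future scores are

$$F(h)=\mathbb E\big|\mathbb E[h(Y)\mid X,W]\big|^2,\qquad B(h)=\mathbb E\big|\mathbb E[h(Y)\mid h(X),W]\big|^2 .$$

Always $B\le F$, with equality for lossless encoders. Define

$$T_1=\sum_wq_wD_w,\qquad T_2(A)=\sum_wq_wD_wAD_w,\qquad \Delta=\lambda_{\min}(T_1)-\|T_2\|_{\rm op},$$

where $T_2$ acts on symmetric matrices with the Frobenius norm. Every rotation scores $\operatorname{tr}T_1$. We measure recovery by

$$\eta(h)=d-\|\mathbb Eh(X)X^\top\|_F^2,\qquad \operatorname{err}(h)=\min_{Q\in O(d)}\mathbb E|h(X)-QX|^2 .$$

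The first quantity is the mean squared error of the best linear probe from $h(X)$ to $X$.

The upper bound on these errors uses curvature. Call the noise *$\delta$-Gaussian* if each $\xi_w$ has a density $e^{-U_w}$ with $U_w\in C^2$ and

$$(1-\delta)\Sigma_w^{-1}\preceq\nabla^2U_w\preceq(1+\delta)\Sigma_w^{-1}.$$

Gaussian noise counts as $0$-Gaussian even when it is degenerate. The lower bound uses

$$\omega=\sup_{|\theta|=1}\mathsf W_1\big(\operatorname{law}(\theta\cdot X),\gamma_1\big),\qquad m_4=\sup_{|\theta|=1}\mathbb E(\theta\cdot X)^4,$$

where $\mathsf W_1$ is the Wasserstein distance. Thus $\omega=0$ exactly when $\mu=\gamma_d$.

### 3.3 AN EXACT BOUNDARY OVER ALL NOISE LAWS

**Theorem 1 (State recovery without a Gaussian assumption).** *In every world (1), the following are equivalent:*

- *(a) $\mu=\gamma_d$ and $\Delta>0$.*
- *(b) The maximizers of $F$ are exactly the rotations.*
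- *(c) $\operatorname{err}(h_n)\to0$ whenever $B(h_n)\to\sup B$.*

**State-recovery side.** *If the noise is $\delta$-Gaussian with $\delta\le1/6$, every encoder satisfies*

$$B(h)\le F(h)\le\operatorname{tr}T_1-(\Delta-6\delta)\,\eta(h)+6\delta\sqrt{d\,\eta(h)}. \tag{2}$$

*If also $\Delta>6\delta$, then $F$ has a maximizer, and for $\varepsilon\ge0$ every encoder with either score at least $\operatorname{tr}T_1-\varepsilon$ obeys*

$$\operatorname{err}(h)\le2\left(\sqrt{\frac{\varepsilon}{\Delta-6\delta}}+\frac{6\delta\sqrt d}{\Delta-6\delta}\right)^2. \tag{3}$$

**Nonlinear-shortcut side.** *In each of the following cases, every rotation has arbitrarily close encoders that are smooth bi-Lipschitz diffeomorphisms and strictly improve both scores:*

- *(i) $\mu=\gamma_d$ and $\Delta<0$.*
- *(ii) $\mu\ne\gamma_d$ and $\Delta>0$.*
- *(iii) $\mu\ne\gamma_d$ and $0<\rho<1$.*

*In case (ii), if $m_4<\infty$, then*

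$$\sup B=\sup F\ge\operatorname{tr}T_1+\frac{\Delta^2\omega^2}{4m_4},\qquad \operatorname{err}(h^\star)\ge\eta(h^\star)\ge\frac{\Delta^2\omega^2}{4m_4} \tag{4}$$

*for every maximizer $h^\star$ of either score.*

Setting $\delta=0$ in (2) and (3), together with case (i), gives the theorem of TAS. By (4), a positive gap in a non-Gaussian world certifies a recovery error that no amount of optimization removes.

The proof tracks how strongly the objective couples linear to nonlinear features. If the state is optimal, this coupling vanishes, and a maximum principle for the cumulant function leads to Gaussianity. If the coupling is small, $\mu$ approximately satisfies Stein's identity. The error in that identity is bounded by a geometric series with ratio $(\|T_2\|_{\rm op}/\lambda_{\min}(T_1))^{1/2}$, which converges exactly when $\Delta>0$. Appendices B–F give the details.

### 3.4 THE RATES ARE ATTAINED AND WORDWISE STATIONARITY IS NEEDED

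The bounds (3) and (4) use different measures of non-Gaussianity. In the following family these measures are comparable.

**Proposition 2 (Sharp rates).** *There are constants $c,C,s_0>0$ such that, for every $d$ and $0<s<s_0$, some world has $\Delta=1/4$, $m_4\le C$, $Cs$-Gaussian noise and $cs\le\omega\le Cs$. Every maximizer of $F$ in this world satisfies*

$$c\,d\,s^2\le\eta(h^\star)\le\operatorname{err}(h^\star)\le C\,d\,s^2 .$$

Hence the order $d\delta^2$ in (3) is optimal. The case $d=1$ shows that the power of $\omega$ in the error bound (4) is optimal too.

Model (1) inherits from TAS the requirement that each word preserve $\mu$. Without it, random actions can make a non-Gaussian state exactly identifiable.

**Proposition 3 (Average stationarity is not enough).** *There is a scalar system $Y=M_WX+\xi$, with $M_W$ uniform on $\{1/2,\sqrt3/2\}$ and $X,W,\xi$ independent, that has the following properties. The state has a non-Gaussian density with mean zero and variance one. The unconditional law of $Y$ equals that of $X$. The maximizers of $F$ are exactly $h(x)=\pm x$.*

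### 3.5 WHY THE OPTIMAL SHORTCUT LOSES INFORMATION

Case (i) of Theorem 1 improves on the state without losing information. The next result shows that optimization cannot end at such an encoder.

**Theorem 4 (Optimal encoders at nonpositive gap).** *Let $\mu=\gamma_d$, $d\ge2$ and $\rho<1$. Suppose the $D_w$ have no common invariant subspace other than $\{0\}$ and $\mathbb R^d$.*

1. *Every lossless maximizer of $F$ is a rotation. In particular, if $\Delta<0$, then $F$ has maximizers and none is lossless.*
2. *Suppose also that the vectors $M_w^\top v$ span $\mathbb R^d$ for some top eigenvector $v$ of $T_1$. If $\Delta\ge0$, the local maximizers of $B$ are exactly the rotations, and they are global. If $\Delta<0$, then $B$ has no local maximizer.*

Under these conditions the single-future problem has a solution precisely when $\Delta\ge0$, and that solution is always the state. For $\Delta<0$, smooth invertible encoders approach the supremum (Lemma 7) but never attain it.

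Appendix H verifies both conditions for the length-five example of TAS under every full-support law. In particular, for its negative-gap law $q_-$, every maximizer of $F$ discards state information.

## 4 DISCUSSION AND CONCLUSION

Exact recovery requires two things: a positive gap, which behavior design can influence, and Gaussianity, which reweighting the words cannot change. Near the Gaussian, the error per coordinate is at most quadratic in $\delta$, in every dimension.

These results concern population scores, whitened encoders of dimension $d$, and state-independent behavior. They do not cover encoders constrained to have exactly Gaussian outputs. The upper bound needs uniform control of curvature, and we do not claim that small $\omega$ alone implies recovery.

## REFERENCES

Anonymous. Temporal action structure controls representation identifiability under predictive objectives. Submitted to ICLR 2027, 2026.

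D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems. *J. Funct. Anal.*, 22, 1976.

Y. Brenier and W. Gangbo. $L^p$ approximation of maps by diffeomorphisms. *Calc. Var. PDE*, 16, 2003.

S. Cambanis and I. Fakhre-Zakeri. Forward and reversed time prediction of autoregressive sequences. *J. Appl. Probab.*, 33, 1996.

L. H. Y. Chen, L. Goldstein, and Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer, 2011.

T. A. Courtade and M. Fathi. Stability of the Bakry–Émery theorem on $\mathbb R^n$. *J. Funct. Anal.*, 279, 2020.

A. Dembo, A. Kagan, and L. A. Shepp. Remarks on the maximum correlation coefficient. *Bernoulli*, 7, 2001.

S. Dobrin and Ł. Chmiel. Identifiability without Gaussianity: Symbolic world models and near-infinite temporal consistency. arXiv:2606.12471, 2026.

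J.-P. Kahane and J. Peyrière. Sur certaines martingales de Benoit Mandelbrot. *Adv. Math.*, 22, 1976.

D. Klindt, Y. LeCun, and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

L. Nicollier, E. Meinhardt-Llopis, M. Pic, P. Musé, and G. Facciolo. Beyond Gaussian worlds: Latent geometry matters for JEPAs. arXiv:2609.21656, 2026.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

M. Rosenblatt. Prediction and non-Gaussian autoregressive stationary sequences. *Ann. Appl. Probab.*, 5, 1995.

L. F. Toso, Y. LeCun, J. Anderson, and O. Bounou. Preserving unstable modes through inverse dynamics in JEPA world models. arXiv:2610.07540, 2026.

X. Zhang, Y. Guan, B. Zhang, H. Li, Y.-Q. Zhang, and S. E. Li. On the identifiability of controlled world models. arXiv:2607.22430, 2026.

## A GUIDE TO THE APPENDIX

Appendix B reduces Theorem 1 to statements about two numbers, $b$ and $\nu$. Appendices C–E contain the main new arguments, which estimate these numbers, and Appendix F assembles the proof. Appendices G and H prove the remaining results.

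### A.1 STANDING NOTATION

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2(\mu)$ norm, using the Frobenius norm pointwise for matrix fields. Put $\alpha=\lambda_{\min}(T_1)$ and $\beta=\|T_2\|_{\rm op}$, so that $\Delta=\alpha-\beta$. Define

$$P_wf(x)=\mathbb Ef(M_wx+\xi_w),\qquad L_w=P_w^*P_w,\qquad L=\sum_wq_wL_w .$$

By stationarity, $P_w^*g(y)=\mathbb E[g(X)\mid Y=y,W=w]$ and $0\preceq L_w\preceq I$. Each $L_w$ preserves constants and means. Moreover $F(h)=\sum_i\langle h_i,Lh_i\rangle$, so $F$ is continuous.

Let $\ell_a(x)=a\cdot x$, and let $\mathcal H_1$ be the space of these functions. Let $\mathcal N$ be the orthogonal complement of the affine functions. Since $P_w\ell_a=\ell_{M_w^\top a}$, the residual $r_a=L\ell_a-\ell_{T_1a}$ lies in $\mathcal N$ and satisfies

$$\langle r_a,f\rangle=\sum_wq_w\langle\ell_{M_w^\top a},P_wf\rangle-\langle\ell_{T_1a},f\rangle . \tag{A.1}$$

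The *coupling* and the *nonlinear ceiling* are

$$b=\max_{|a|=1}\|r_a\|,\qquad \nu=\sup_{g\in\mathcal N,\ \|g\|=1}\langle g,Lg\rangle .$$

## B OPTIMAL ENCODERS AND THE PREDICTION OPERATOR

This section collects preliminary facts. Lemma 6 is a form of Ky Fan's principle. Its improving path, the bound $\operatorname{err}\le2\eta$, and Lemma 9 are adapted from TAS.

**Lemma 5 (The quadratic operator).** *On all real $d\times d$ matrices, $A\mapsto\sum_wq_wD_wAD_w$ is positive semidefinite with norm $\beta$. The eigenvalue $\beta$ has a positive semidefinite eigenvector.*

*Proof.* The operator is $\sum_wq_wD_w\otimes D_w\succeq0$. Given a singular value decomposition $A=\sum_is_iu_iv_i^\top$, put $A'=\sum_is_iu_iu_i^\top$ and $A''=\sum_is_iv_iv_i^\top$. For symmetric $D$,

$$\langle A,DAD\rangle_F=\sum_{i,j}s_is_j(u_i^\top Du_j)(v_i^\top Dv_j)\le\tfrac12\langle A',DA'D\rangle_F+\tfrac12\langle A'',DA''D\rangle_F .$$

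The three matrices have equal norm. Hence the largest Rayleigh quotient is attained at a positive semidefinite matrix. □

**Lemma 6 (Maximizers).** *Let $\mathcal V$ be the span of the coordinates of an encoder $h$, and let $\mathcal V^\perp$ be its complement among centered functions. Local optimality of $h$ for $F$ is equivalent to global optimality, and to*

$$\langle f,Lg\rangle=0,\quad\langle g,Lg\rangle\le\langle f,Lf\rangle\qquad\text{for all unit }f\in\mathcal V,\ g\in\mathcal V^\perp. \tag{B.1}$$

*For rotations, (B.1) says that $b=0$ and $\nu\le\alpha$. If this fails, every rotation has the smooth improvements described in Theorem 1.*

*Proof.* If $\Pi$ projects onto $\mathcal V$, then $F(h)=\operatorname{tr}(\Pi L)$. Replacing the direction $f$ by $f\cos t+g\sin t$ preserves whitening and changes $F$ by

$$\sin(2t)\,\langle f,Lg\rangle+\sin^2t\,\big(\langle g,Lg\rangle-\langle f,Lf\rangle\big). \tag{B.2}$$

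So local optimality implies (B.1).

Conversely, assume (B.1), and let $\tau$ be the least eigenvalue of $L$ on $\mathcal V$. Then $L-\tau I\preceq\Pi(L-\tau I)\Pi$, and the right side is positive semidefinite. Every rank-$d$ projection $\Pi'$ on centered functions therefore has $\operatorname{tr}\Pi'(L-\tau I)\le\operatorname{tr}\Pi(L-\tau I)$. This proves global optimality.

Finally, smooth Lipschitz functions are dense in $\mathcal N$, because projecting a function in $C_c^\infty$ onto $\mathcal N$ subtracts an affine function. If (B.1) fails for the identity, it thus fails for some $f=\ell_a$ and some smooth Lipschitz $g$. By (B.2), the encoder

$$h_t(x)=x+a\{(\cos t-1)\,a\cdot x+g(x)\sin t\}$$

improves $F$ for all small $t$ of a suitable sign. The Lipschitz constant of $h_t-\mathrm{id}$ tends to zero. Hence $h_t$ is a bi-Lipschitz diffeomorphism for small $t$, and $B(h_t)=F(h_t)$. For a general rotation, use $Qh_t$. □

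**Lemma 7 (Lossless approximation).** *Lossless encoders are dense among encoders. For $d\ge2$, so are those that are smooth bi-Lipschitz diffeomorphisms. Consequently $\sup B=\sup F$, and every local maximizer $h$ of $B$ maximizes $F$ and has $B(h)=F(h)$.*

*Proof.* It suffices to approximate $h$ by unwhitened maps of the required kind, since the affine maps that whiten them tend to the identity. Let $\sigma:\mathbb R^d\to(0,1)^d$ be the coordinatewise logistic function. The maps $(\lfloor nh\rfloor+\sigma)/n$ converge to $h$, and $x$ can be read from the fractional part of $n$ times their value.

For $d\ge2$ we use a familiar construction (compare Brenier & Gangbo, 2003). Approximate $h$ by a continuous, compactly supported $g$. Choose a cube $\Omega=(-R,R)^d$ that contains its support and range and has $\int_{\Omega^c}|x|^2d\mu<\epsilon$. Cover all but $\epsilon/R^2$ of the mass of $\Omega$ by finitely many disjoint closed cubes on which $g$ oscillates by at most $\epsilon$.

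Compactly supported diffeomorphisms of $\Omega$ act transitively on finite tuples of distinct points. One of them therefore sends the cube centers to distinct points within $\epsilon$ of their $g$-values. Precompose it with one that shrinks each cube sufficiently toward its center. The result is bi-Lipschitz, and its squared $L^2$ distance from $g$ is $O(d\epsilon)$.

Since $F$ is continuous and equals $B$ on a dense set, the two scores have the same supremum over every open set of encoders. For a local maximizer $h$ of $B$, this gives $F(g)\le B(h)\le F(h)$ for all $g$ near $h$. Take $g=h$, and then apply Lemma 6. □

**Lemma 8 (What the coupling and ceiling control).** *Every encoder satisfies $\eta\le\operatorname{err}\le2\eta$ and*

$$F(h)\le\operatorname{tr}T_1-(\alpha-\nu)\eta(h)+2b\sqrt{d\,\eta(h)}. \tag{B.3}$$

*Moreover $\sup F\ge\operatorname{tr}T_1+b^2$, and every maximizer of $F$ has $\eta\ge\sum_i\|r_{e_i}\|^2\ge b^2$. A maximizer exists if $\nu<\alpha$.*

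*Proof.* **Step 1: upper bounds.** Write $h=Cx+g$ with each $g_i\in\mathcal N$. Whitening places the singular values $s_i$ of $C$ in $[0,1]$. It also gives $\|g\|^2=\eta=\sum_i(1-s_i^2)$ and $\operatorname{err}=2\sum_i(1-s_i)$, which proves the first claim. With $c_i$ the rows of $C$,

$$F(h)=\operatorname{tr}T_1-\operatorname{tr}\{T_1(I-C^\top C)\}+2\sum_i\langle r_{c_i},g_i\rangle+\sum_i\langle g_i,Lg_i\rangle .$$

The last three terms are at most $-\alpha\eta$, $2b\sqrt{d\eta}$ and $\nu\eta$.

**Step 2: the gain.** Suppose $b>0$, and choose a unit $a$ with $\|r_a\|=b$. On the orthonormal pair $\ell_a,r_a/b$, the form of $L$ has a matrix $\left(\begin{smallmatrix}s&b\\b&s'\end{smallmatrix}\right)$ with $s'\ge0$ and top eigenvalue $\lambda\le1$. From $(\lambda-s)(\lambda-s')=b^2$ we get $\lambda-s\ge b^2$. The maximum of (B.2) over $t$ is $\lambda-s$.

**Step 3: the error of a maximizer.** Its projection $\Pi$ commutes with $L$, by Lemma 6. If $\Pi_1$ projects onto $\mathcal H_1$, then $[L,\Pi_1]=[L-\frac12I,\Pi_1-\Pi]$. Since $\|L-\frac12I\|_{\rm op}\le\frac12$,

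$$2\sum_i\|r_{e_i}\|^2=\|[L,\Pi_1]\|_{\rm HS}^2\le\|\Pi_1-\Pi\|_{\rm HS}^2=2\eta .$$

**Step 4: existence.** Consider the spectral subspace of $L$ for $(\nu,1]$ among centered functions. It meets $\mathcal N$ trivially. If $\nu<\alpha$, its complement meets $\mathcal H_1$ trivially. It therefore has dimension $d$, and it satisfies (B.1). □

**Lemma 9 (The Gaussian spectrum).** *If $\mu=\gamma_d$, then $L$ preserves each Hermite space $\mathcal H_k$. On $\mathcal H_2$ it sends $\psi_A(x)=x^\top Ax-\operatorname{tr}A$ to $\psi_{T_2(A)}$ and has norm $\beta$. On $\mathcal H_k$ with $k\ge3$ its norm is at most $\rho^{2(k-2)}\beta$. Hence $b=0$ and $\nu=\beta$, and this ceiling is attained. Also $\beta\le\rho^2\|T_1\|_{\rm op}$.*

*Proof.* The generating function $\mathcal E_t(x)=e^{t\cdot x-|t|^2/2}$ satisfies $P_w\mathcal E_t=\mathcal E_{M_w^\top t}$. Under the usual isometry between $\mathcal H_k$ and symmetric $k$-tensors, $L$ is therefore the restriction of $\sum_wq_wD_w^{\otimes k}$. Bound all but two factors by $\rho^2I$ and apply Lemma 5. For the last claim, use $D_w\otimes D_w\preceq\rho^2D_w\otimes I$. □

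## C ZERO COUPLING FORCES GAUSSIANITY OR A NOISELESS DIRECTION

The condition $b=0$ constrains only an average over words, so the scalar characterization cannot be applied word by word. We turn the average into a mean-value identity and use a maximum principle.

**Lemma 10 (Rigidity).** *If $b=0$ and $\mu\ne\gamma_d$, some unit vector $\theta$ satisfies $\Pr(D_W\theta=\theta)\ge\alpha$.*

*Proof.* **Step 1: a mean-value identity.** The characteristic function $\varphi$ of $\mu$ is $C^2$. Choose a closed ball $\Omega$ about zero on which $|\varphi-1|<1$, and put $K=\log\varphi$. Every $M_w^\top$ maps $\Omega$ into itself. For $t\in\Omega$, stationarity gives

$$P_we^{it\cdot x}=\frac{\varphi(t)}{\varphi(M_w^\top t)}\,e^{i(M_w^\top t)\cdot x}. \tag{C.1}$$

Insert $f=e^{it\cdot x}$ in (A.1), extended complex-linearly, and divide by $\varphi(t)$. Since $b=0$,

$$T_1\nabla K(t)=\sum_wq_wM_w\nabla K(M_w^\top t).$$

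Differentiate, and add $T_1=\sum_wq_wM_wM_w^\top$. Each of the four real symmetric fields $H=\pm\operatorname{Re}(\nabla^2K+I)$, $H=\pm\operatorname{Im}\nabla^2K$ is continuous, vanishes at zero, and satisfies

$$T_1H(t)=\sum_wq_wM_wH(M_w^\top t)M_w^\top. \tag{C.2}$$

**Step 2: an extremal point.** If all four fields vanished on $\Omega$, then $\varphi$ would equal $e^{-|t|^2/2}$ near zero. Then $\mu$ would have Gaussian moments and would equal $\gamma_d$. So for one of the fields,

$$m:=\max_{t\in\Omega}\lambda_{\max}(H(t))>0 .$$

Among the points attaining $m$, choose $t$ of least norm. It is nonzero. Choose a unit $a$ with $H(t)a=ma$.

**Step 3: the equality case.** By (C.2),

$$m\,a^\top T_1a=\sum_wq_w(M_w^\top a)^\top H(M_w^\top t)(M_w^\top a)\le m\sum_wq_w|M_w^\top a|^2=m\,a^\top T_1a .$$

Equality must hold in each term. Whenever $M_w^\top a\ne0$, the point $M_w^\top t$ therefore also attains $m$. Minimality gives $|M_w^\top t|\ge|t|$, and since $D_w\preceq I$ this means $D_wt=t$. These words have total probability at least $\sum_wq_w|M_w^\top a|^2\ge\alpha$. Take $\theta=t/|t|$. □

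## D SMALL COUPLING FORCES APPROXIMATE GAUSSIANITY

We propagate the error in Stein's identity along a random sequence of words. In root mean square, each step enlarges a direction vector by at most $\alpha^{-1/2}$ and multiplies the curvature bound of the test function by at most $\beta^{1/2}$.

**Lemma 11 (Stable rigidity).** *If $\Delta>0$ and $m_4<\infty$, then $\omega\le2\sqrt{m_4}\,b/\Delta$.*

*Proof.* **Step 1: one transition.** For $f\in C^1$ with bounded gradient, put $R(f)=\mathbb E[Xf(X)-\nabla f(X)]$. This vanishes on affine functions. Stationarity and $\nabla P_wf=M_w^\top P_w\nabla f$ give

$$\sum_wq_w(M_w^\top a)\cdot\mathbb E\nabla P_wf=(T_1a)\cdot\mathbb E\nabla f .$$

Combine this with (A.1), and set $a=T_1^{-1}v$, which is defined because $\alpha\ge\Delta>0$:

$$v\cdot R(f)=\sum_wq_w(M_w^\top T_1^{-1}v)\cdot R(P_wf)-\langle r_{T_1^{-1}v},f\rangle . \tag{D.1}$$

**Step 2: random iteration.** Fix a unit $\theta$ and a function $G:\mathbb R\to\mathbb R$ whose derivative is bounded and $2$-Lipschitz. Start from $v_0=\theta_0=\theta$ and $f_0(x)=G(\theta\cdot x)$. At each step draw a fresh $w\sim q$ and set

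$$v_{n+1}=M_w^\top T_1^{-1}v_n,\qquad\theta_{n+1}=M_w^\top\theta_n,\qquad f_{n+1}=P_wf_n .$$

For fixed vectors $v$ and $z$,

$$\sum_wq_w|M_w^\top T_1^{-1}v|^2=v^\top T_1^{-1}v\le\frac{|v|^2}{\alpha},\qquad \sum_wq_w|M_w^\top z|^4=\langle zz^\top,T_2(zz^\top)\rangle_F\le\beta|z|^4 .$$

By Cauchy–Schwarz,

$$\mathbb E\big[|v_n|\,|\theta_n|^2\big]\le(\beta/\alpha)^{n/2}. \tag{D.2}$$

**Step 3: sum the errors.** By induction, $f_n(x)=G_n(\theta_n\cdot x)$, where $G_n$ is an average of translates of $G$. Let $\tilde f_n$ be $f_n$ minus its affine Taylor polynomial at zero. Then

$$|\tilde f_n(x)|\le(\theta_n\cdot x)^2,\qquad|\nabla\tilde f_n(x)|\le2|\theta_n|\,|\theta_n\cdot x| .$$

Both $R$ and $\langle r_a,\cdot\rangle$ vanish on affine functions. Therefore

$$|R(f_n)|\le(\sqrt{m_4}+2)|\theta_n|^2,\qquad|\langle r_{T_1^{-1}v_n},f_n\rangle|\le\frac{b\sqrt{m_4}}{\alpha}|v_n|\,|\theta_n|^2 .$$

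Iterate (D.1). The remainder $\mathbb E[v_n\cdot R(f_n)]$ tends to zero by (D.2), so

$$|\theta\cdot R(f_0)|\le\frac{b\sqrt{m_4}}{\alpha}\sum_{n\ge0}(\beta/\alpha)^{n/2}=\frac{b\sqrt{m_4}}{\alpha-\sqrt{\alpha\beta}}\le\frac{2b\sqrt{m_4}}{\Delta}.$$

**Step 4: pass to Wasserstein distance.** For every $1$-Lipschitz $g$, Stein's equation $G'(s)-sG(s)=g(s)-\int g\,d\gamma_1$ has a solution whose derivative is bounded and $2$-Lipschitz (Chen et al., 2011, Lemma 2.4). For this solution, $|\theta\cdot R(f_0)|=|\mathbb Eg(\theta\cdot X)-\int g\,d\gamma_1|$. Take the supremum over $g$ and $\theta$. □

## E NEARLY GAUSSIAN NOISE PRESERVES THE GAP

There is no Hermite decomposition in this setting. We show instead that $L$ almost commutes with differentiation. Applying this twice removes the affine functions and exposes $T_2$.

Throughout this section the noise has $\delta$-Gaussian densities with $\delta\le1/6$. Put

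$$\kappa=\frac{2\delta}{1-\delta},\qquad C_P=\frac1{1-\delta},$$

and let $\mathcal C$ be the class of $C^1$ functions with bounded gradient. We use two classical results:

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- If $e^{-\Phi}$ is a density with $\nabla^2\Phi\succeq\Gamma^{-1}\succ0$, then $\operatorname{Var}(u)\le\mathbb E[\nabla u^\top\Gamma\nabla u]$ (Brascamp & Lieb, 1976).

**Lemma 12 (The state inherits the curvature bounds).** *The law $\mu$ has a density $e^{-V}$ with $V\in C^2$ and $\|\nabla^2V-I\|_{\rm op}\le\delta$. In particular, $\operatorname{Var}_\mu(u)\le C_P\|\nabla u\|^2$.*

*Proof.* Fix a word and drop its index. Since $\Sigma\succ0$, we have $\|M\|_{\rm op}<1$. The function $e^{-U}$ and its first two derivatives are bounded and continuous. Hence $\mu$ has the positive $C^2$ density $p(y)=\mathbb Ee^{-U(y-MX)}$.

For independent copies $\xi^j$ of the noise, put $X_n=\sum_{j<n}M^j\xi^j$. Its covariance $C_n=I-M^n(M^n)^\top$ tends to $I$. Iterating (1) shows that $X_n\to X$ in law. Its density $p_n(y)=\mathbb Ee^{-U(y-MX_{n-1})}$ therefore converges pointwise to $p$.

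For $c=1\pm\delta$, write the joint density of $(\xi^j)_{j<n}$ as $G_c$ times the product Gaussian density with covariance $\Sigma/c$. Then $G_{1-\delta}$ is log-concave and $G_{1+\delta}$ is log-convex. Under that Gaussian law, $(\xi^j)_j=\Lambda X_n+Z$ for a linear map $\Lambda$ and a Gaussian $Z$ independent of $X_n$. Thus $p_n(y)$ is the Gaussian density with covariance $C_n/c$, multiplied by $\mathbb EG_c(\Lambda y+Z)$.

This last factor is log-concave for $c=1-\delta$, by Prékopa's theorem. It is log-convex for $c=1+\delta$, by Hölder's inequality. Both properties pass to the limit, which gives $(1-\delta)I\preceq\nabla^2V\preceq(1+\delta)I$. The variance bound follows from Brascamp–Lieb. □

**Lemma 13 (Approximate commutation).** *Each $L_w$ preserves $\mathcal C$, and for $f\in\mathcal C$,*

$$\|\nabla L_wf-D_wL_w\nabla f\|\le\kappa\|\nabla f\|.$$

*Proof.* Drop the index $w$, and put $\Gamma=I-M^\top M\preceq I$. Given $Y=y$, the state has a law $\pi_y$ with density proportional to $e^{-V(x)-U(y-Mx)}$. The Hessian of this potential is at least

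$$(1-\delta)(I+M^\top\Sigma^{-1}M)=(1-\delta)\Gamma^{-1}. \tag{E.1}$$

Let $g\in\mathcal C$. In $P^*g(y)=\int g\,d\pi_y$, substitute $x=z+M^\top y$, so that $y-Mx=\Sigma y-Mz$. We may differentiate under the integral, because the potentials grow quadratically and their gradients linearly. This gives

$$a\cdot\nabla P^*g(y)=a\cdot MP^*\nabla g(y)-\operatorname{Cov}_{\pi_y}(g,s_a),$$

where $s_a(x)=M^\top a\cdot\nabla V(x)+\Sigma a\cdot\nabla U(y-Mx)$.

The matrices $E_0=\nabla^2V-I$ and $E_1=\Sigma^{1/2}\nabla^2U\,\Sigma^{1/2}-I$ have norm at most $\delta$. In the gradient of $s_a$ the Gaussian terms cancel:

$$\nabla s_a=E_0M^\top a-M^\top\Sigma^{-1/2}E_1\Sigma^{1/2}a .$$

Since $\Gamma^{1/2}M^\top=M^\top\Sigma^{1/2}$, we obtain $|\Gamma^{1/2}\nabla s_a|\le2\delta|a|$. By (E.1) and Brascamp–Lieb,

$$\operatorname{Var}_{\pi_y}(s_a)\le4\delta^2C_P|a|^2,\qquad\operatorname{Var}_{\pi_y}(g)\le C_PP^*|\nabla g|^2(y).$$

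Cauchy–Schwarz now gives the pointwise bound

$$|\nabla P^*g-MP^*\nabla g|\le\kappa\,(P^*|\nabla g|^2)^{1/2}.$$

In particular $P^*g\in\mathcal C$. Apply this with $g=Pf$, whose gradient is $M^\top P\nabla f$, and integrate the square against $\mu$. □

**Lemma 14 (Dimension-free bounds).** *We have $b\le3\delta$ and $\nu\le\beta+6\delta$.*

*Proof.* We use the following consequence of the spectral theorem. If $A$ is bounded and self-adjoint, and $\|A^nu\|\le C_u\zeta^n$ for all $n$ and all $u$ in a dense set, then $\|A\|_{\rm op}\le\zeta$.

**Step 1: vector fields.** On vector fields and matrix fields, respectively, define the self-adjoint operators

$$\mathcal L_1v=\sum_wq_wD_wL_wv,\qquad\mathcal L_2H=\sum_wq_wD_w(L_wH)D_w .$$

Since $0\preceq D_w\otimes D_w\otimes L_w\preceq D_w\otimes D_w\otimes I$, Lemma 5 gives $\|\mathcal L_2\|_{\rm op}\le\beta$. Applying Lemma 13 to each coordinate of $v\in\mathcal C^d$ gives $\|\nabla\mathcal L_1v-\mathcal L_2\nabla v\|\le\kappa\|\nabla v\|$, where $\nabla v$ is the Jacobian.

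The operator $\mathcal L_1$ preserves centered fields. For centered $v\in\mathcal C^d$, Lemma 12 therefore yields

$$\|\mathcal L_1^nv\|\le\sqrt{C_P}\,(\beta+\kappa)^n\|\nabla v\| .$$

Hence $\mathcal L_1$ has norm at most $\beta+\kappa$ on centered fields.

**Step 2: functions modulo affine functions.** The seminorm $[f]=\|\nabla f-\mathbb E\nabla f\|$ vanishes on affine functions. By Lemma 12,

$$\|f-\mathbb Ef-\ell_{\mathbb E\nabla f}\|^2\le C_P[f]^2. \tag{E.2}$$

Lemma 13 gives $\|\nabla Lf-\mathcal L_1\nabla f\|\le\kappa\|\nabla f\|$. Since $\mathcal L_1$ maps constant fields to constant fields, Step 1 implies

$$[Lf]\le(\beta+\kappa)[f]+\kappa\|\nabla f\|. \tag{E.3}$$

In particular $[L\ell_a]\le\kappa|a|$. The number $\|r_a\|$ is the distance from $L\ell_a$ to the affine functions, so (E.2) gives $b\le\kappa\sqrt{C_P}$.

**Step 3: the ceiling.** For $f\in\mathcal C\cap\mathcal N$, the left side of (E.2) equals $\|f\|^2+|\mathbb E\nabla f|^2$. Therefore $\|f\|^2\le C_P[f]^2$ and $\|\nabla f\|^2\le(1+C_P)[f]^2$.

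Let $A$ be the compression of $L$ to $\mathcal N$. It preserves the dense set $\mathcal C\cap\mathcal N$, and (E.3) gives

$$[Af]=[Lf]\le\zeta[f],\qquad\zeta=\beta+\kappa\big(1+\sqrt{1+C_P}\big).$$

Thus $\|A^nf\|\le\sqrt{C_P}\,\zeta^n[f]$, and so $\nu\le\zeta$. Finally, $\kappa\le2.4\delta$ and $C_P\le1.2$. The stated constants follow from $2.4\sqrt{1.2}<3$ and $2.4(1+\sqrt{2.2})<6$. □

## F PROOF OF THEOREM 1

**The state-recovery side.** Lemma 14 gives $b\le3\delta$ and $\alpha-\nu\ge\Delta-6\delta$. For degenerate Gaussian noise, Lemma 9 gives the same. Lemma 8 then proves (2) and, when $\Delta>6\delta$, the existence of a maximizer.

If either score is at least $\operatorname{tr}T_1-\varepsilon$, then $(\Delta-6\delta)\eta-6\delta\sqrt{d\eta}\le\varepsilon$. Solving for $\sqrt\eta$ and using $\operatorname{err}\le2\eta$ gives (3).

**The equivalence.** Statement (a) implies (c), by (3) with $\delta=0$.

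Assume (c). By Lemma 7, a maximizing sequence for $B$ is also one for $F$. It approaches the rotations, so the rotations maximize $F$. Any maximizer $h$ of $F$ is a limit of lossless encoders, and these form a maximizing sequence for $B$. Hence $\operatorname{err}(h)=0$, which proves (b).

Assume (b). Lemma 6 gives $b=0$. Moreover,

$$\langle g,Lg\rangle<\alpha\qquad\text{for every unit }g\in\mathcal N, \tag{F.1}$$

since otherwise replacing the weakest linear direction by $g$ would produce a nonlinear maximizer.

Suppose $\mu\ne\gamma_d$, and take $\theta$ from Lemma 10. Since $\mu$ has a density, the square-integrable functions of $\theta\cdot x$ form an infinite-dimensional space. This space therefore contains a unit $g\in\mathcal N$. If $D_w\theta=\theta$, then $\theta\cdot\xi_w=0$ almost surely, so $g(Y)$ is a function of $X$ and $\|P_wg\|=1$. Hence $\langle g,Lg\rangle\ge\alpha$, contradicting (F.1). So $\mu=\gamma_d$. Lemma 9 and (F.1) now give $\beta<\alpha$, which proves (a).

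**The nonlinear-shortcut side.** By Lemma 6, it suffices to show that $b>0$ or $\nu>\alpha$. In case (i), $\nu=\beta>\alpha$. In the other two cases, suppose $b=0$ and take $\theta$ from Lemma 10.

In case (ii) we obtain $\beta\ge\sum_wq_w(\theta^\top D_w\theta)^2\ge\alpha$, which contradicts $\Delta>0$.

In case (iii), no $D_w$ fixes $\theta$, so $\alpha=0$. If also $\nu=0$, every $P_w$ would vanish on $\mathcal N$ and so have finite rank. But some $M_w$ is nonzero, and by (C.1) the range of its $P_w$ contains exponentials with infinitely many distinct frequencies. These are linearly independent because $\mu$ has a density. Hence $\nu>0=\alpha$.

Finally, Lemma 11 gives $b^2\ge\Delta^2\omega^2/(4m_4)$, and Lemmas 7 and 8 give (4). □

## G PROOFS OF THE SHARPNESS RESULTS

*Proof of Proposition 2.* Use one word with $M=I/\sqrt2$, so that $\alpha=1/2$ and $\beta=1/4$. Let $Z_s$ have density proportional to $\exp(-z^2/2+s\sin z)$. Take the noise coordinates to be independent copies of $Z_s$, centered and scaled to variance $1/2$. Since $\operatorname{Var}Z_s=1+O(s)$, the noise is $O(s)$-Gaussian. The state $X=\sum_{j\ge0}2^{-j/2}\xi^j$ has independent coordinates, and additivity of cumulants bounds $m_4$ uniformly in $d$.

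The third cumulant of $Z_s$ has derivative $\mathbb E[(Z_0^3-3Z_0)\sin Z_0]=-e^{-1/2}$ at $s=0$. Let $\vartheta(s,t)$ be the argument of the characteristic function of one noise coordinate. It is smooth near $(0,0)$ and odd in $t$, and it satisfies $\vartheta(0,t)=\partial_t\vartheta(s,0)=0$. Hence

$$\vartheta(s,t)=st^3\{c_0+O(|s|+t^2)\},\qquad c_0\ne0 .$$

The corresponding argument for one state coordinate is $\sum_j\vartheta(s,2^{-j/2}t)$. For a fixed small $t$, it follows that $|\mathbb E\sin(t\,e_1\cdot X)|\ge c's$ with $c'>0$. Therefore $\omega\ge cs$.

By Lemma 11, the scalar world has coupling at least $c''s$ with $c''>0$. In dimension $d$, independence makes $r_{e_i}$ the scalar residual evaluated at $x_i$. Lemma 8 then gives $\eta(h^\star)\ge d(c''s)^2$. The upper bound is (3) with $\varepsilon=0$, and Lemmas 11 and 14 give $\omega\le Cs$. □

*Proof of Proposition 3.* We combine a Mandelbrot cascade (Kahane & Peyrière, 1976) with the two-summand case of the inequality of Dembo et al. (2001).

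**Step 1: the stationary law.** Put independent weights, uniform on $\{1/4,3/4\}$, on the edges of a binary tree. Let $\Xi_n$ be the sum, over paths of length $n$ from the root, of the product of the weights. This is a nonnegative martingale with mean one, and $\mathbb E\Xi_{n+1}^2=\frac58\mathbb E\Xi_n^2+\frac12$.

Its $L^2$ limit has $\mathbb E\Xi=1$ and $\mathbb E\Xi^2=4/3$. It satisfies $\Xi=A'\Xi'+A''\Xi''$, where the weights $A',A''$ and the copies $\Xi',\Xi''$ are independent. The probability that $\Xi=0$ equals its own square and is less than one, so it is zero.

Let $X=\sqrt\Xi\,Z$ with $Z$ an independent standard Gaussian. Then $X$ has a density and $\mathbb EX^4=4$, so it is not Gaussian. Put $S=M_WX$, and let $\xi$ be an independent copy of $S$. The equation for $\Xi$ shows that $Y=S+\xi$ has the law of $X$.

**Step 2: the maximizers.** For an encoder $h$, put $g(s)=\mathbb Eh(s+\xi)$, so that $F(h)=\mathbb Eg(S)^2$. Expanding the square gives

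$$\mathbb E\{h(S+\xi)-g(S)-g(\xi)\}^2=1-2F(h).$$

Thus $F\le1/2$, with equality for $h=\pm x$. The densities of $S$ and $X$ are bounded below on compact sets. Equality therefore forces $h(s+s')=g(s)+g(s')$ almost everywhere, with $h$ and $g$ locally integrable. Applying $\partial_s\partial_{s'}$ in the sense of distributions gives $h''=0$. Whitening leaves only $h=\pm x$. □

## H PROOF THAT THE OPTIMAL SHORTCUT LOSES INFORMATION

The proof shows that the span of a nonlinear maximizer contains a function tending to $+\infty$. Such an encoder has topological degree zero, so it must fold.

### H.1 PROOF OF THEOREM 4

By Lemma 9 and $\rho<1$, the operator $L$ is compact, so $F$ has maximizers. By Lemmas 6 and 9, rotations are among them exactly when $\Delta\ge0$. For $\Delta>0$, both parts follow from Theorem 1 and Lemma 7. Assume from now on that $\Delta\le0$.

**Step 1: the best quadratic is unique and definite.** This is the Perron–Frobenius argument for positive maps. Suppose $A\succeq0$ and $T_2(A)=\beta A$. For $z\in\ker A$ we have $\sum_wq_w(D_wz)^\top A(D_wz)=0$. So $\ker A$ is invariant under every $D_w$, and hence $A=0$ or $A\succ0$.

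Lemma 5 thus supplies an eigenvector $A\succ0$. For any other symmetric eigenvector $A'$ with eigenvalue $\beta$, some $A'-cA$ is positive semidefinite and singular, and therefore zero. So $\beta$ is a simple eigenvalue of $T_2$. Also $\alpha>0$, because $\ker T_1=\bigcap_w\ker D_w$ is invariant and the $D_w$ are not all zero.

**Step 2: the span of a maximizer.** Let $h$ maximize $F$ without being a rotation. Let $\mathcal V\ne\mathcal H_1$ be its span, and let $\tau$ be the least eigenvalue of $L$ on $\mathcal V$. By (B.1), $\mathcal V$ contains every centered eigenfunction with eigenvalue above $\tau$.

It follows that $\tau\ge\alpha>0$, and then Lemma 9 shows that $h$ is polynomial. At most $d-1$ eigenvalues on centered functions exceed $\beta$, so $\tau\le\beta$. Since $\beta\le\rho^2\|T_1\|_{\rm op}<\|T_1\|_{\rm op}$, we have $\ell_v\in\mathcal V$ for every top eigenvector $v$ of $T_1$.

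If $\tau<\beta$, then $\psi_A\in\mathcal V$. If $\tau=\beta$, Step 1 and Lemma 9 give $\mathcal V\subset\mathcal H_1\oplus\mathbb R\psi_A$. In either case $\mathcal V$ contains a function $\psi_A+\ell_a$. This function is bounded below and tends to $+\infty$ at infinity. Therefore $|h(x)|\to\infty$ as $|x|\to\infty$, and $h$ omits some value $z'$.

**Step 3: the encoder folds.** We find disjoint nonempty open sets $O,O'$ and a diffeomorphism $\sigma:O\to O'$ with $h\circ\sigma=h$.

Suppose first that $\det\nabla h\equiv0$. Apply the constant rank theorem at a point of maximal rank, and let $\sigma$ be a small translation along the fibers in that chart.

Otherwise the image of $h$ has interior, so by Sard's theorem it contains a regular value $z$. Take a ball so large that the image of its boundary misses the segment $[z,z']$. The Brouwer degree of $h$ on this ball is the same at $z$ and $z'$, and hence zero. We may assume the ball contains a preimage of $z$, so it contains at least two. The inverse function theorem at these two points gives $\sigma$.

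Since $\sigma$ and its inverse preserve null sets, every set of full measure contains a pair $x,\sigma(x)$. So $h$ is not lossless, which proves part 1.

**Step 4: the single-future score.** Let $h$ be a local maximizer of $B$. By Lemma 7, it maximizes $F$ and has $B(h)=F(h)$. This equality means that each $P_wh_i$ is almost surely a function of $h$.

If $h$ were not a rotation, Step 2 would give $\ell_v\in\mathcal V$. Every $P_w\ell_v=\ell_{M_w^\top v}$ would then be a function of $h$. The spanning condition would make $h$ lossless, contradicting Step 3.

Thus $h$ is a rotation that maximizes $F$, which requires $\Delta=0$. Conversely, at $\Delta=0$ the rotations maximize both scores. □

### H.2 THE LENGTH-FIVE EXAMPLE SATISFIES THE HYPOTHESES

TAS uses $M_w=A_{w_5}\cdots A_{w_1}$ for $w\in\{0,1\}^5$, with the invertible strict contractions

$$A_0=\begin{pmatrix}-0.0175&-0.7834\\0.7012&-0.0114\end{pmatrix},\qquad A_1=\begin{pmatrix}0.5286&0.1985\\0.2768&0.8598\end{pmatrix}.$$

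With error at most $0.0005$ in each entry,

$$D_{00000}\approx\begin{pmatrix}0.056&0.000\\0.000&0.045\end{pmatrix},\qquad D_{11111}\approx\begin{pmatrix}0.137&0.311\\0.311&0.705\end{pmatrix}.$$

The off-diagonal entry of their commutator has magnitude at least $0.31\cdot0.010-0.0005\cdot0.57>0$. Symmetric $2\times2$ matrices with a common invariant line commute, so there is no such line.

For the spanning condition, suppose all $M_w^\top v$ are parallel for some $v\ne0$. Compare the word $00000$ with the words that contain a single $1$. This shows that $(A_0^\top)^kv$ is an eigenvector of $(A_0^\top)^{-1}A_1^\top$ for $k=0,1,2$.

The matrix $A_0$ has nonreal eigenvalues and nonzero trace, so neither $A_0$ nor $A_0^2$ has a real eigenvalue. The three vectors therefore span distinct lines. A $2\times2$ matrix with three eigenlines is scalar, so $A_1$ would be a multiple of $A_0$, which is false. □
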